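# WHEN IS THE DENSITY RATIO OF MARGINALS TO JOINT A POLYNOMIAL?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Series estimators of stabilized weights for continuous treatments fit a polynomial to the ratio of the product of marginals to the joint density. We ask for which distributions such a model is exactly correct. Among dependent distributions with a density and a ratio bounded above and away from zero, we find all those whose ratio is quadratic. Treatments and covariates interact through at most three linear indices on each side, distributed as coordinates of a uniform point on the unit sphere of $\mathbb R^4$. In particular, a scalar treatment must follow Wigner's semicircle law. The classification extends to every positive power of a quadratic. Higher degrees are far more flexible. For a scalar treatment and covariate, every polynomial of given degree close enough to the quadratic solution is, after scaling, the ratio of exactly one distribution on a fixed square. In any dimension, distributions with a polynomial ratio are dense in total variation among all distributions with a density.

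## 1. Introduction

Weighting estimators of causal effects are valued for offering two routes to consistency: a correct outcome model or a correct weight model. For binary treatments the second route is well understood. Least square weights, for instance, are correct when the inverse propensity score or the treatment odds are linear, depending on the estimand (Robins *et al.*, 2007, and Kline, 2011).

For a continuous treatment $T$ with covariates $X$, the relevant weight is the marginals to joint ratio
$$r_0(t,x)=\frac{f_T(t)f_X(x)}{f_{TX}(t,x)}.$$
Matsushita, Otsu and Takahata (2023, hereafter MOT) estimate $r_0$ directly by least squares, use low-degree polynomials in their numerical work, and contrast this with fitting $1/r_0$. A polynomial model for $1/r_0$ is easily correct: any scalar marginals with bounded support admit $1/r_0=1+\theta(t-E[T])(x-E[X])$ for small $\theta$. For $r_0$ itself, it is not obvious that a single dependent continuous distribution satisfies the model.

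This paper asks which distributions do. We maintain the overlap condition of MOT and obtain three results.

- **Degree two is rigid.** Theorem 1 lists all dependent distributions, in all dimensions, for which $r_0$ is a positive power of a quadratic. No form is assumed for the marginals or their supports. For least squares, a scalar treatment must be semicircular, and a vector treatment can interact with the covariates through at most three indices.
- **Exactness is stable.** For scalar $T$ and $X$, Theorem 2 gives, in each degree of at least two, an open set of polynomials that are exact ratios up to scale. Each polynomial determines both marginals among distributions on a fixed square.
- **Exact distributions are dense.** Theorem 3 shows that any distribution with a density is a total variation limit of distributions with polynomial ratios.

The existing asymptotic theory for these weights lets the basis grow (Ai *et al.*, 2021, MOT, and Ai, Huang and Zhang, 2026). Related balancing methods rely on a basis that spans the outcome regression (Sengupta and Imai, 2026). Neither approach addresses our question.

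The closest results lie outside causal inference. The quadratic ratio with semicircle marginals is known as the Poisson–Mehler kernel at $q=0$; see Bożejko, Kümmerer and Speicher (1997) and Szabłowski (2015, eq. (2.4) and Theorem 3). Delgado *et al.* (2009) study densities $\sqrt{(1-t^2)(1-x^2)}/p(t,x)$ with polynomial $p$, where the numerator is prescribed and need not be the product of the marginals. When twice the power is an integer, the existence half of Theorem 1 restates the classical theorems of Newton and Ivory on ellipsoids (see Izmestiev and Tabachnikov, 2017). These works start from a given measure. To our knowledge, the necessity half of Theorem 1 and Theorems 2 and 3 are new.

Section 2 states the results, and Section 3 draws their consequences for treatment effect estimation. All proofs are in Appendix A.

## 2. Polynomial density ratios of marginals to joint

**2.1. Setup.** Let $(T,X)\in\mathbb R^{d_T}\times\mathbb R^{d_X}$ have marginal laws $\mu,\nu$ with supports $\mathcal T,\mathcal X$. We call its law a *design* if it satisfies the following conditions.

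**Assumption.**

- **(i):** *$(T,X)$ has a Lebesgue density.*
- **(ii):** *$r_0$ is bounded above and away from zero, $\mu\otimes\nu$-almost everywhere.*

Let $\mu,\nu$ be absolutely continuous, and let $r$ be continuous and bounded above and away from zero on $\mathcal T\times\mathcal X$. Then $r$ is the ratio of a design with these marginals if and only if
$$\int\frac{d\mu(t)}{r(t,x)}=1\quad(x\in\mathcal X),\qquad\int\frac{d\nu(x)}{r(t,x)}=1\quad(t\in\mathcal T).\tag{1}$$
The design is then $r^{-1}\,d\mu\,d\nu$. These equations already exclude the smallest models.

**Proposition 1.** *(Affine ratios) If a design has $r_0(t,x)=a(x)+b(x)'t$ with continuous $a,b$, then $T$ and $X$ are independent. The same holds with $t$ and $x$ exchanged.*

Thus no dependent design is exact for a tensor basis having $(1,T)$ or $(1,X')$ as a factor. Five of the six bases selected in Table 1 of MOT are of this kind.

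**2.2. Quadratic ratios.** Fix $\lambda>0$; least squares corresponds to $\lambda=1$. For an integer $1\le k<2\lambda+2$, let $\omega_k$ be the probability law on the unit ball of $\mathbb R^k$ with density proportional to $(1-\|u\|^2)^{\lambda-k/2}$. For $a\in(0,\infty)^k$, put $b_i=\sqrt{1+a_i^2}$ and
$$q_a(u,v)=1+\sum_{i=1}^k\{a_i^2(u_i^2+v_i^2)-2a_ib_iu_iv_i\}=\|a\circ u-b\circ v\|^2+1-\|v\|^2,\tag{2}$$
where $\circ$ is the coordinatewise product. This function is symmetric in $(u,v)$ and positive when both lie in the closed unit ball. Let $\kappa=\int q_a(u,0)^{-\lambda}d\omega_k(u)$.

**Theorem 1.** *(Classification in degree two) Let $\lambda>0$.*

*(a) Suppose a design has dependent $T$ and $X$, and $r_0^{1/\lambda}$ is a polynomial of total degree at most two. Then there are an integer $1\le k<2\lambda+2$, a vector $a\in(0,\infty)^k$, and affine maps $u,v$ into $\mathbb R^k$ such that*
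$$u(T)\sim\omega_k,\qquad v(X)\sim\omega_k,\qquad r_0(t,x)=\kappa\,q_a(u(t),v(x))^\lambda.\tag{3}$$

*(b) Conversely, take any such $k,a,u,v$, and any absolutely continuous $\mu,\nu$ whose images under $u,v$ are $\omega_k$. Then there is a design with marginals $\mu,\nu$ and the ratio in (3).*

For $\lambda=1$ there are exactly three cases.

| $k$ | Law of $u(T)$ and of $v(X)$ |
|---|---|
| 1 | semicircle, with density $\frac2\pi\sqrt{1-u^2}$ |
| 2 | uniform on the unit disc |
| 3 | density proportional to $(1-\Vert u\Vert^2)^{-1/2}$ on the unit ball |

In each case $\omega_k$ is the law of $k$ coordinates of a uniform point on the unit sphere of $\mathbb R^4$. For $k=1$, setting $a=2\rho/(1-\rho^2)$ with $\rho\in(0,1)$ turns the ratio into
$$r_\rho(u,v)=\kappa_0\{(v-cu)^2+(c^2-1)(1-u^2)\},\qquad c=\frac{\rho+\rho^{-1}}2,\quad\kappa_0=\frac{4\rho^2}{1-\rho^2}.$$
The Poisson–Mehler formula cited above states that
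$$1/r_\rho(u,v)=\sum_{n\ge0}\rho^nU_n(u)U_n(v),\qquad u,v\in[-1,1],\tag{4}$$
where the Chebyshev polynomials of the second kind $U_n$ are orthonormal under the semicircle law.

**Remark 1.** (Geometric interpretation) If $N=2\lambda+2$ is an integer, extend $a$ by zeros and $b$ by ones to $\mathbb R^N$. For unit vectors $u,v\in\mathbb R^N$, (2) is the squared distance between points of two confocal ellipsoids, one of them flat. Its symmetry is Ivory's lemma, and $q_a^{-\lambda}$ is the Newtonian kernel. The bound of three indices for least squares reflects the fact that the inverse squared distance is harmonic in $\mathbb R^4$.

**Remark 2.** (Role of overlap) Assumption (ii) cannot be dropped. For $\lambda=1$, $\omega_3$ is the equilibrium measure of the unit ball for the kernel $\|t-x\|^{-2}$ (Landkof, 1972). Hence a multiple of $\|t-x\|^2$ also solves (1), but it vanishes on the diagonal.

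**2.3. Ratios of higher degree.** We now take $\lambda=1$. Fix $\rho\in(0,1)$ and $\ell>1$ with $2\ell^2<c+1$, and let $Q=[-\ell,\ell]^2$. On $Q$ we have $r_\rho/\kappa_0\ge(c-1)(c+1-2\ell^2)>0$.

**Theorem 2.** *(Stability and identification) Let $d_T=d_X=1$, and let $\mathcal P$ be a finite-dimensional space of real polynomials containing all those of total degree at most two. There is a neighborhood of $r_\rho$ in $\mathcal P$ such that, for each $p$ in it, exactly one design supported in $Q$ has a ratio proportional to $p$. Its support is a rectangle, and each marginal density is the semicircle density of its support times a positive continuous function.*

The tensor bases of MOT with quadratic or cubic factors satisfy this condition when there is one covariate. With $K$ basis functions, the exact designs given by the theorem have $K-1$ free parameters. Locally, a series model for the ratio is therefore a parametric model for the whole joint distribution, including its support.

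**Theorem 3.** *(Denseness) For any $d_T$ and $d_X$, every law of $(T,X)$ with a Lebesgue density is a limit in total variation of compactly supported designs whose ratios are polynomials.*

The degree is allowed to grow along the approximating sequence. We do not classify all exact designs of any fixed degree above two.

**Remark 3.** (Zero-sum games) Equations (1) say that $\mu$ and $\nu$ are equalizing strategies in the game with payoff $1/r$. Individual games with rational payoffs and no finitely supported solution go back to Glicksberg and Gross (1953). Theorem 2 provides absolutely continuous equalizing strategies for an open set of denominators.

## 3. Applications to causal inference

**3.1. Estimation with fixed series length.** Consider an i.i.d. sample of $(Y,T,X)$, where $(T,X)$ follows a design. Let $\psi$ be a fixed vector of linearly independent polynomials, including a constant, with $E\|\psi(T,X)\|^4<\infty$. The estimator of MOT is $\hat r=\psi'\hat H^{-1}\hat h$, where
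$$\hat H=\frac1n\sum_i\psi(T_i,X_i)\psi(T_i,X_i)',\qquad\hat h=\frac1{n^2}\sum_{i,j}\psi(T_i,X_j).$$
Their simplest causal parameter is $\theta_0=E[r_0(T,X)Y]$, which equals $\int E[Y(t)]\,d\mu(t)$ under unconfoundedness. It is estimated by $\hat\theta=n^{-1}\sum_i\hat r(T_i,X_i)Y_i$. The following standard argument links our results to robustness.

**Proposition 2.** *The estimator $\hat\theta$ is consistent for every bounded outcome if and only if $r_0$ lies in the span of $\psi$. In that case $\sqrt n(\hat\theta-\theta_0)$ is asymptotically normal with mean zero for every bounded outcome.*

Take $\psi$ to be all monomials of degree at most two. Among dependent designs with the stated moments, $\hat\theta$ is then robust to an arbitrary outcome regression exactly in the three cases tabulated above. The same applies to adjustment by a quadratic response surface, because $\hat\theta$ equals the least square fit of $Y$ on $\psi$ averaged over all pairs $(T_i,X_j)$.

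**3.2. Balancing weights.** Remark 6 of MOT presents their weights as the solution of a balancing problem. For a power divergence, the population problem is
$$\min_{\pi\ge0}E[\pi(T,X)^{1+1/\lambda}]\quad\text{s.t.}\quad E[\pi\psi]=\iint\psi\,d\mu\,d\nu.\tag{5}$$

**Proposition 3.** *The ratio $r_0$ solves (5) if and only if $r_0^{1/\lambda}$ lies in the span of $\psi$.*

With the quadratic basis, the constraints preserve the marginal means and covariances and remove all correlation between $T$ and $X$. Theorem 1 says exactly when the resulting weights equal $r_0$. Under dependence, a scalar treatment must be $\mathrm{Beta}(\lambda+\frac12,\lambda+\frac12)$ up to location and scale. The choice of divergence thus fixes the shape of the treatment distribution for which the weight model can be correct. The standardized shape tends to the normal as $\lambda\to\infty$, the limit corresponding to entropy balancing.

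**Remark 4.** (Specification testing) By Theorem 3, a level-$\alpha$ test of the hypothesis that $r_0$ is a polynomial of unspecified degree has power at most $\alpha$ against every law with a density, at every sample size. This follows from continuity of rejection probabilities in total variation, as in Romano (2004).

## Appendix A. Mathematical appendix

We repeatedly use the following fact. If a function is real analytic near the support of an absolutely continuous law and equals one on that support, then it equals one near each support point. Indeed, every ball around such a point meets the support in positive Lebesgue measure.

**A.1. Proof of Proposition 1.** The set $\mathcal T$ affinely spans $\mathbb R^{d_T}$ and $r_0$ is bounded, so $a$ and $b$ are bounded on $\mathcal X$. Hence $t\mapsto\int(a+b't)^{-1}d\nu$ is analytic near $\mathcal T$, and it is locally constant there by (1). Its Laplacian is $2\int\|b\|^2r_0^{-3}d\nu$. Thus $b=0$ on $\mathcal X$, and (1) gives $r_0=1$. ∎

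**A.2. Proof of Theorem 1.** Put $N=2\lambda+2$.

*Part (b).* Consider the operator
$$L_u=\sum_{i,j}(\delta_{ij}-u_iu_j)\partial_i\partial_j-(N-1)u'\nabla.$$
For $\phi,\chi$ smooth near the closed unit ball, integration by parts gives
$$\int\chi L\phi\,d\omega_k=-\int\nabla\chi'(I-uu')\nabla\phi\,d\omega_k.\tag{6}$$
The boundary term vanishes because $\lambda-k/2+1>0$.

Write $q=q_a=1+A+B-2S$, where $A=\sum a_i^2u_i^2$, $B=\sum a_i^2v_i^2$ and $S=\sum a_ib_iu_iv_i$. Let $\Gamma_u=\|\nabla_uq\|^2-(u'\nabla_uq)^2$, and define $\Gamma_v$ similarly. Direct calculation yields
$$L_uq-L_vq=2N(B-A),$$
$$\Gamma_u-\Gamma_v=4\{B-A-(A-S)^2+(B-S)^2\}=4(B-A)q.$$
Therefore
$$(L_u-L_v)q^{-\lambda}=\lambda\{4(\lambda+1)-2N\}(B-A)q^{-\lambda-1}=0.$$
By (6) with $\chi=1$, the function $\phi(v)=\int q^{-\lambda}d\omega_k(u)$ satisfies $L\phi=0$. By (6) with $\chi=\phi$, it is constant on the ball, and hence equals $\kappa$. This and symmetry give (1).

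*Part (a).* Let $p=r_0^{1/\lambda}$.

*Step 1: reduction to indices.* Write $p=Q_1(t)+Q_2(x)-2(D_1t)'(D_2x)$, where $D_1,D_2$ have full row rank $k$. If $x,\tilde x\in\mathcal X$ and $D_2x=D_2\tilde x$, then $p(\cdot,x)-p(\cdot,\tilde x)$ is constant. By (1) this constant is zero, so $Q_2(x)=Q_2(\tilde x)$.

Let $0\ne h\in\ker D_2$. By Fubini's theorem, almost every point of $\mathcal X$ is an accumulation point of $\mathcal X$ along direction $h$. Thus the polynomial $h'\nabla Q_2$ vanishes on a set of positive measure, and hence identically. The same argument applies to $Q_1$. So $p$ depends only on $(D_1t,D_2x)$, and $k\ge1$ by dependence.

We replace $(T,X)$ by these indices, so that $t,x\in\mathbb R^k$ and
$$p=t'A_1t+x'A_2x-2t'x+\text{affine terms}.$$
For $x,\tilde x\in\mathcal X$, the function $p(t,x)-p(t,\tilde x)=-2t'(x-\tilde x)+\text{constant}$ is bounded on $\mathcal T$. The differences $x-\tilde x$ span $\mathbb R^k$, so $\mathcal T$ is compact. Likewise $\mathcal X$ is compact.

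*Step 2: normal form.* The function $F(x)=\int p(t,x)^{-\lambda}d\mu(t)$ is analytic on the open set
$$O=\{x:p(t,x)>0\text{ for all }t\in\mathcal T\}\supset\mathcal X.$$
It is constant on each component of $O$ that meets $\mathcal X$. Differentiating at $x\in\mathcal X$ gives
$$\int\frac{\nabla_xp}{p^{\lambda+1}}d\mu=0,\qquad(\lambda+1)\int\frac{\nabla_xp\,\nabla_xp'}{p^{\lambda+2}}d\mu=\int\frac{\nabla_x^2p}{p^{\lambda+1}}d\mu.\tag{7}$$
For $h\ne0$, $h'\nabla_xp$ is a nonconstant affine function of $t$. The second identity therefore shows that $A_2$ is positive definite, and by symmetry so is $A_1$. A singular value decomposition gives coordinates in which $A_1=A_2=I$ and the cross term is $-2t'Cx$, with $C=\operatorname{diag}(c_i)$ and $c_i>0$.

By the first identity in (7), $x_i$ plus a fixed constant is a mean of $c_it_i$ under a law equivalent to $\mu$. Hence the width of $\mathcal X$ in coordinate $i$ is strictly less than $c_i$ times that of $\mathcal T$. The same holds with the two sets exchanged, so $c_i>1$.

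The quadratic part of $p$ is thus nondegenerate, and a translation removes the linear terms. With $a_i=(c_i^2-1)^{-1/2}$ and $b_i=c_ia_i=\sqrt{1+a_i^2}$, we obtain, for some constant $e$,
$$p=\|t\|^2+\|x\|^2-2t'Cx+e=\|x-Ct\|^2+e-\sum_it_i^2/a_i^2.\tag{8}$$

*Step 3: the positivity region is an ellipsoid.* Let $O_1$ be a component of $O$ that meets $\mathcal X$. It is bounded, since $F\to0$ at infinity. Take $x_1\in O_1$, a nearest point $x_0\in\partial O_1$, and the unit vector $h$ pointing from $x_1$ to $x_0$. Such points $x_0$ are dense in $\partial O_1$.

We have $p(\cdot,x_0)\ge0$ on $\mathcal T$, and $Z=\{t\in\mathcal T:p(t,x_0)=0\}$ is nonempty. We claim that $x_0=Ct$ for some $t\in Z$. The argument adapts Pringsheim's theorem on power series with positive coefficients.

Suppose the claim fails. For $t\in Z$, the point $x_0$ minimizes $p(t,\cdot)$ over the closed ball centered at $x_1$ and passing through $x_0$. Hence $Ct-x_0$ is a positive multiple of $h$. With $\beta(t)=h'(Ct-x_0)$, we have
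$$p(t,x_0+sh)=s^2-2\beta(t)s+p(t,x_0).$$
The set $\mathcal N=\{t\in\mathcal T:\beta(t)>0,\ \beta(t)^2>p(t,x_0)\}$ is relatively open and contains $Z$. On $\mathcal N$ this quadratic has continuous real roots $0\le s_1(t)<s_2(t)$, with $s_1=0$ on $Z$.

On the compact set $\mathcal T\setminus\mathcal N$, $p(\cdot,x_0)$ is bounded away from zero. The contribution of this set to $F(x_0+sh)$ is therefore holomorphic in $|s|<3\epsilon$, for some $0<\epsilon<\|x_1-x_0\|$. Since $F$ is constant on $O_1$, the Taylor series at $s=-\epsilon$ of
$$\int_{\mathcal N}(s_1-s)^{-\lambda}(s_2-s)^{-\lambda}d\mu$$
has radius of convergence at least $2\epsilon$.

Both factors have positive Taylor coefficients, so the $n$-th coefficient is at least
$$\binom{\lambda+n-1}{n}\int_{\mathcal N}(s_1+\epsilon)^{-\lambda-n}(s_2+\epsilon)^{-\lambda}d\mu.$$
The set $\{t\in\mathcal N:s_1(t)<\epsilon/2\}$ is a nonempty relatively open subset of the support, so it has positive $\mu$-measure. The radius is thus at most $3\epsilon/2$. This contradiction proves the claim.

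The claim and (8) give $\partial O_1\subset\{x:\sum x_i^2/b_i^2=e\}$. As $O_1$ is nonempty, bounded and open, we must have $e>0$, and $O_1$ is the interior of this ellipsoid. Rescale $t$, $x$ and $p$ so that $e=1$, and put $\mathcal E=\{x:\sum x_i^2/b_i^2<1\}$. We have shown that $p>0$ on $\mathcal T\times\mathcal E$, that $F$ is constant on $\mathcal E$, and that $\mathcal X\subset\mathcal E$. By symmetry, $\mathcal T\subset\mathcal E$.

*Step 4: supports and dimension.* Set $t=a\circ u$ and $x=a\circ v$, so that
$$p=q_a(u,v)=\|x-b\circ u\|^2+1-\|u\|^2.$$
Suppose $a\circ u\in\mathcal T$ and $\eta=\|u\|^2-1>0$. Put $\theta=\eta/\sum_i(u_i^2/b_i^2)$. The condition $a\circ u\in\mathcal E$ says exactly that $\theta<1$. Since $b_i\ge1$, the point with coordinates $x_i=b_iu_i-\theta u_i/b_i$ satisfies
$$\sum x_i^2/b_i^2\le1-\eta(1-\theta)<1,\qquad p(a\circ u,x)=-\eta(1-\theta)<0.$$
This contradicts Step 3. Hence $\|u\|\le1$ on $\mathcal T$.

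Next, $\|\nabla_xp\|^2=4\{p-(1-\|u\|^2)\}$. Taking the trace in (7) gives
$$N\int(1-\|u\|^2)p^{-\lambda-2}d\mu=(N-k)\int p^{-\lambda-1}d\mu.$$
The left side is positive by absolute continuity, so $k<N$.

*Step 5: the marginals.* Let $\tilde\mu$ be the law of $u(T)$. By Step 3, $\int q_a^{-\lambda}d\tilde\mu$ is constant for $\|v\|\le1$. By part (b), there is a number $\gamma$ such that $\sigma=\tilde\mu-\gamma\omega_k$ satisfies $\int q_a^{-\lambda}d\sigma=0$ for $\|v\|\le1$. For $(z,y)\in\mathbb R^k\times\mathbb R$, define
$$W(z,y)=\int(\|z-a\circ u\|^2+y^2)^{-\lambda}d\sigma(u).$$
By (2), $W$ vanishes on the ellipsoid $\sum z_i^2/b_i^2+y^2=1$. It is smooth on and outside this surface and tends to zero at infinity. In the exterior it solves Weinstein's (1953) equation
$$\Delta_zW+W_{yy}+(N-k-1)W_y/y=0,$$
which reads $\Delta_zW+(N-k)W_{yy}=0$ at $y=0$.

Let $\epsilon>0$. At a local maximum of $W+\epsilon\|z\|^2$ in the exterior, we would have $W_y=0$, $W_{yy}\le0$ and $\Delta_zW<0$. This contradicts the equation, since $N>k$. Apply this to $\pm W$ on the part of the exterior inside a large ball, let $\epsilon\to0$, and then let the radius tend to infinity. We obtain $W=0$ in the exterior, and in particular $W(\cdot,1)=0$.

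The kernel $(1+\|z\|^2)^{-\lambda}$ is a positive mixture of Gaussian kernels, so it is strictly positive definite on finite signed measures. Integrating $W(a\circ u,1)=0$ against $\sigma$ therefore gives $\sigma=0$. Hence $\tilde\mu=\omega_k$, and the same argument applies to $v(X)$. The constant in (3) is determined by (1). ∎

**A.3. A perturbation lemma.** Let $M$ be an invertible $m\times m$ matrix with positive entries, and let $w_i>0$ satisfy $\sum_iw_iM_{ij}=1$ for every $j$. Define $p^0_{ii}=r_\rho/M_{ii}$, and $p^0_{ij}=1/M_{ij}$ for $i\ne j$.

**Lemma 1.** *Let $p_{ij}(s,y)$ be sequences of real polynomials of bounded degree whose coefficients converge to those of $p^0_{ij}$. Eventually they are positive on $Q$, and there are intervals $I_i\to[-1,1]$ such that, for all real polynomials $W_1,\dots,W_m$, the system*
$$\sum_{i=1}^m\int_{I_i}\frac{f_i(s)}{p_{ij}(s,y)}ds=W_j(y),\qquad|y|\le\ell,\quad j=1,\dots,m,\tag{9}$$
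*has a continuous real solution. If every $W_j=1$, we may take $f_i$ to be the semicircle density of $I_i$ times a continuous function converging uniformly to $w_i$.*

*Proof.* Positivity follows from uniform convergence on $Q$. The idea is to choose each interval so that the zeros of $p_{ii}$ trace a closed curve, which turns (9) into a well-posed Cauchy integral equation.

*Step 1: the zero curves.* Choose $R$ such that, for complex $|s|\le2c$, both zeros of $r_\rho(s,\cdot)$ lie in $|y|<R/4$. By Rouché's theorem, $p_{ii}(s,\cdot)$ eventually has exactly two zeros in $|y|\le R$, both in $|y|<R/2$. Thus
$$p_{ii}(s,y)=e_i(s,y)\{(y-\alpha_i(s))^2+\beta_i(s)\}.$$
By the argument principle and the maximum principle, $e_i,\alpha_i,\beta_i$ are holomorphic and converge uniformly to $\kappa_0/M_{ii}$, $cs$ and $(c^2-1)(1-s^2)$, respectively. They are real at real arguments.

So $\beta_i$ has exactly two zeros, which are simple, real and close to $\pm1$. Let $I_i$ be the interval between them. An affine change of $s$ in row $i$, tending to the identity, makes $I_i=[-1,1]$. Then $\beta_i=(1-s^2)\gamma_i(s)^2$, with $\gamma_i$ holomorphic and converging uniformly to $\sqrt{c^2-1}$ on $|s|\le c$.

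Put $J(z)=(z+z^{-1})/2$ and $\mathcal A=\{\rho^{1/2}\le|z|\le\rho^{-1/2}\}$. At $s=J(z)$, the two zeros are $\Phi_i(z)$ and $\Phi_i(1/z)$, where
$$\Phi_i(z)=\alpha_i(J(z))+\gamma_i(J(z))(z-z^{-1})/2\ \longrightarrow\ J(z/\rho)$$
uniformly near $\mathcal A$. The limit is injective on $|z|>\rho$, and it maps the unit circle to an ellipse enclosing $[-\ell,\ell]$. Hence $\Phi_i$ is eventually injective near $\mathcal A$, and maps the unit circle onto the boundary of a Jordan domain $\Omega_i\supset[-\ell,\ell]$. It maps the inner half of $\mathcal A$ into $\Omega_i$ and the outer half outside.

Let $G_j(z)=1/\{\gamma_j(J(z))e_j(J(z),\Phi_j(z))\}$. Partial fractions give, for $|z|=1$, $z\ne\pm1$ and $s=J(z)$,
$$\frac1{p_{jj}(s,y)}=\frac1{z-z^{-1}}\left\{\frac{G_j(z)}{y-\Phi_j(z)}-\frac{G_j(1/z)}{y-\Phi_j(1/z)}\right\}+H_{jj}(s,y),\tag{10}$$
where $H_{jj}(s,y)=\frac1{2\pi\mathrm i}\oint_{|\xi|=R}\frac{d\xi}{p_{jj}(s,\xi)(\xi-y)}$. Put $H_{ij}=1/p_{ij}$ for $i\ne j$. These functions are holomorphic in $y$. Uniformly for $s\in[-1,1]$ and $|y|\le R/2$, we have $H_{jj}\to0$, and $H_{ij}\to M_{ij}$ for $i\ne j$.

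*Step 2: an invertible operator.* Let $\mathcal W$ be the Banach algebra of Fourier series $\sum\phi_nz^n$ with norm $\sum(1+|n|)|\phi_n|$. Let $\Pi$ be the projection onto the subspace $\mathcal W_+$ of nonnegative frequencies. Uniform convergence of holomorphic functions on $\mathcal A$ implies convergence in $\mathcal W$.

For $\phi=(\phi_1,\dots,\phi_m)\in\mathcal W_+^m$, set
$$f_i(s)=\frac2\pi\sqrt{1-s^2}\sum_{n\ge0}\phi_{in}U_n(s),\qquad\tilde\phi_i(z)=z\phi_i(z)-z^{-1}\phi_i(z^{-1}).$$
The series converges uniformly, since $|U_n|\le n+1$ on $[-1,1]$. On the upper unit semicircle, $f_i(J(z))=\tilde\phi_i(z)/(\pi\mathrm i)$. By (10), the left side of (9) equals
$$F_j(y)=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{\tilde\phi_j(z)G_j(z)}{\Phi_j(z)-y}\frac{dz}z+\sum_i\int_{-1}^1f_i(s)H_{ij}(s,y)ds,$$
which is holomorphic in $\Omega_j$.

Write $\dot\Phi_j$ for the derivative of $\Phi_j$. The kernel
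$$\frac1{\Phi_j(z)-\Phi_j(\zeta)}-\frac1{\dot\Phi_j(z)(z-\zeta)}$$
is holomorphic near $\mathcal A^2$ and converges uniformly there. Consequently, on the inner half of $\mathcal A$,
$$F_j\circ\Phi_j=\Pi\big[\tilde\phi_jG_j/(z\dot\Phi_j)\big]+\mathcal R_j\phi,$$
where $\mathcal R_j$ integrates $\phi$ against uniformly convergent kernels that are holomorphic in $\zeta\in\mathcal A$. It follows that $F_j$ extends continuously to $\bar\Omega_j$, and that the operator
$$\mathcal K\phi=(\Pi[F_j\circ\Phi_j])_{j\le m}$$
on $\mathcal W_+^m$ converges in norm to the operator $\mathcal K_0$ associated with $p^0$.

We compute $\mathcal K_0$ on polynomials $\phi$, which are dense. By (4), $F_j=\sum_n\chi_{jn}\rho^nU_n$, where
$$\chi_{j0}=\sum_iM_{ij}\phi_{i0},\qquad\chi_{jn}=M_{jj}\phi_{jn}\quad(n\ge1).$$
The map $\phi\mapsto\chi$ is invertible. Moreover, $\rho^nU_n(J(\zeta/\rho))=\sum_{l=0}^n\rho^{2l}\zeta^{n-2l}$. Hence $(\mathcal K_0\phi)_j=(I-\rho^2\mathcal S^2)^{-1}\chi_j$, where $\mathcal S$ is the backward shift, which has norm at most one. So $\mathcal K_0$ is invertible, and eventually so is $\mathcal K$.

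*Step 3: removing the projection.* Choose $\phi$ with $\mathcal K\phi=(\Pi[W_j\circ\Phi_j])_j$. We use a conformal welding argument. On the unit circle, $V=(F_j-W_j)\circ\Phi_j$ has only negative frequencies. It therefore extends holomorphically to $|\zeta|>1$ and vanishes at infinity. It is also holomorphic on the inner half of $\mathcal A$, so by Morera's theorem it is holomorphic on $|\zeta|>\rho^{1/2}$.

The maximum principle, applied in $\Omega_j$ and in $|\zeta|>1$, shows that $|V|$ attains its maximum on the unit circle. This circle is interior to the domain of $V$, so $V$ is constant, and hence zero. Thus $F_j=W_j$, and the real parts of the $f_i$ solve (9).

Finally, $\mathcal K_0$ maps the constant functions $(w_i)_i$ to $(1,\dots,1)$. If every $W_j=1$, then $\phi_i\to w_i$ in $\mathcal W_+$, so $\sum_n\phi_{in}U_n\to w_i$ uniformly. ∎

**A.4. Proof of Theorem 2.** Apply Lemma 1 with $m=1$ and $M=1$, both to $p$ and to $p$ with its arguments exchanged. For $p$ close to $r_\rho$, we obtain nonnegative functions $f,g$ of the stated form, supported on intervals inside $[-\ell,\ell]$, such that
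$$\int\frac{f(t)}{p(t,x)}dt=1\quad(|x|\le\ell),\qquad\int\frac{g(x)}{p(t,x)}dx=1\quad(|t|\le\ell).$$
By Fubini's theorem, $f$ and $g$ have the same integral $Z$. The marginal densities $f/Z$, $g/Z$ and the ratio $p/Z$ then satisfy (1).

Now take any design supported in $Q$, with marginals $\mu,\nu$ and ratio $p/\tilde Z$. By (1) and analyticity, $\sigma=\tilde Z\mu-f\,dt$ satisfies $\int p(t,x)^{-1}d\sigma(t)=0$ for all $|x|\le\ell$. By Lemma 1 with the arguments exchanged, every polynomial in $t\in[-\ell,\ell]$ is an integral of the functions $p(\cdot,x)^{-1}$. So $\sigma$ annihilates all polynomials, and $\sigma=0$. Hence $\tilde Z=Z$ and $\mu$ has density $f/Z$. The same argument determines $\nu$. ∎

**A.5. Proof of Theorem 3.** Fix $\epsilon\in(0,1)$, and measure distances by the $L^1$ norm of densities.

*Step 1: discretization.* The given law is within $\epsilon$ of a law
$$P_1=\sum_{i,j\le m}\pi_{ij}\,\mu_i\otimes\nu_j,$$
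where the $\mu_i$ are uniform on disjoint closed cubes, so are the $\nu_j$, and $(\pi_{ij})$ is invertible with positive entries. To see this, approximate the density by a step function, shrink the cubes slightly, add cubes to equalize their numbers, and perturb the masses.

Let $w_i$ and $\tilde w_j$ be the row and column sums of $(\pi_{ij})$, and put $M_{ij}=\pi_{ij}/(w_i\tilde w_j)$. Lemma 1 applies to $(M,w)$ and to $(M',\tilde w)$. Take $\ell=2$, and take $\rho$ so small that $c>7$ and $|1/r_\rho-1|<\epsilon$ on $Q$.

*Step 2: an exact scalar design.* By Hermite interpolation, choose polynomials $h_i$ with $h_i(j+z)=1\{i=j\}+O(z^3)$ for $i,j\le m$. Define
$$p_\delta(s,y)=\sum_{i,j}h_i(s)h_j(y)\,p^0_{ij}\Big(\frac{s-i}\delta,\frac{y-j}\delta\Big).$$
Each $p^0_{ij}$ has total degree at most two. Therefore $p_\delta(i+\delta s,j+\delta y)\to p^0_{ij}(s,y)$ coefficientwise as $\delta\to0$.

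Apply Lemma 1 in both directions with right sides equal to one, and normalize by the common total mass $Z\to1$ as in A.4. For small $\delta$, this gives a solution of (1) with polynomial ratio $r=p_\delta/Z$ and marginals $\sum_im_i\mu_i^*$ and $\sum_j\tilde m_j\nu_j^*$. Here $\mu_i^*,\nu_j^*$ are absolutely continuous probability laws on small intervals around $i$ and $j$, and $m_i\to w_i$, $\tilde m_j\to\tilde w_j$. We fix $\delta$ so small that
$$|m_i\tilde m_j/r-\pi_{ij}|\le2\epsilon\pi_{ij}\quad\text{on the support of }\mu_i^*\otimes\nu_j^*.\tag{11}$$

*Step 3: lifting to the cubes.* Choose a probability density within $\epsilon$ of $\mu_i^*$ that is smooth and positive on a compact interval containing the support of $\mu_i^*$ in its interior. On the $i$-th cube, compose its quantile function with the first coordinate, rescaled to $[0,1]$. This defines a smooth function on the union of the cubes, with positive derivative in the first coordinate. Approximate it in $C^1$ by a polynomial $\tau_1(t)$.

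Change variables along segments parallel to the first axis. For a sufficiently close approximation, the image $\bar\mu_i$ of $\mu_i$ under $\tau_1$ has a density that is positive on the support of $\mu_i^*$ and within $2\epsilon$ of $\mu_i^*$. Define
$$d\hat\mu_i(t)=\frac{d\mu_i^*}{d\bar\mu_i}(\tau_1(t))\,d\mu_i(t).$$
This law has image $\mu_i^*$ under $\tau_1$ and is within $2\epsilon$ of $\mu_i$. Construct $\tau_2(x)$ and $\hat\nu_j$ in the same way.

The polynomial $r(\tau_1(t),\tau_2(x))$ satisfies (1) with the compactly supported marginals $\sum m_i\hat\mu_i$ and $\sum\tilde m_j\hat\nu_j$. By (11), the resulting design is within $6\epsilon$ of $P_1$. ∎

**A.6. Proofs of Propositions 2 and 3.** Let $H=E[\psi\psi']$ and $h=\iint\psi\,d\mu\,d\nu=E[r_0\psi]$. Then $r^*=\psi'H^{-1}h$ is the least square projection of $r_0$ on $\psi$. The laws of large numbers for means and V-statistics give $\hat\theta\xrightarrow{p}E[r^*Y]$. Taking $Y=\operatorname{sign}(r^*-r_0)$ shows that consistency for every bounded outcome is equivalent to $r^*=r_0$.

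Suppose $r^*=r_0$, and let $\gamma=H^{-1}E[\psi Y]$. Then $\theta_0=h'\gamma$ and, with $\psi_i=\psi(T_i,X_i)$,
$$\hat\theta-\theta_0=(\hat h-h)'\gamma+\hat h'\hat H^{-1}\frac1n\sum_i\psi_i(Y_i-\psi_i'\gamma).$$
The last average has mean zero. The Hoeffding projection of $\hat h$ and the central limit theorem complete the proof of Proposition 2.

For Proposition 3, note that $r_0$ is feasible in (5). If it is optimal, perturb it by a small multiple of any bounded $g$ with $E[g\psi]=0$. Assumption (ii) keeps the perturbed weight nonnegative, so $E[r_0^{1/\lambda}g]=0$. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Hence $r_0^{1/\lambda}$ lies in the span of $\psi$.

Conversely, if it lies in the span, then $E[r_0^{1/\lambda}(\pi-r_0)]=0$ for every feasible $\pi$, and convexity gives optimality. ∎
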